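\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of exact sliding for the implicit Euler scheme\\
along strict sliding modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the inclusion $\dot x\in f(t,x)-B\Sgn(Cx+D)$, where $PB=C^T$
for some $P=P^T>0$, and $f$ is Lipschitz in the state and $\frac12$-H\"older in
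time. A 2009 report of Acary and Brogliato asserts that, for small steps $h$,
the Euler scheme with an implicit sign term reproduces sliding modes exactly.
We show that the assertion is false as printed, and give a short self-contained
proof of a corrected version. Suppose that the solution slides on a bounded
interval, with its equivalent control strictly inside its bounds for all
admissible values of the other signs. Then, after a delay $O(\sqrt h)$, the
iterates lie exactly on the sliding surface until the end of the interval. The
codimension is arbitrary, and the rank hypothesis of the report is not needed.
Examples show that neither strictness nor the bounded horizon can simply be
dropped. A bound on the equivalent control over the whole surface extends the
result to all times.
\end{abstract}

\noindent{\bf Key-words:} sliding modes, differential inclusions, backward Euler
method, chattering, equivalent control, ZOH discretization.

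\section{Introduction}

A sliding mode controller uses a discontinuous feedback to hold the state on a
prescribed surface \cite{utkin}. When the discontinuity is sampled explicitly,
the iterates typically oscillate across that surface \cite{galias}. Acary and
Brogliato \cite{AB,ABjournal} proposed to evaluate the multivalued sign at the
new iterate instead. Their method has since been developed for perturbed and
uncertain plants \cite{ABO,HAB,MBC} and related to proximal algorithms
\cite{MCB}; see \cite{tutorial} for a survey.

The central result of the report \cite{AB} is its Lemma~3. It assumes that
$PB=C^T$, that $C_\alpha B_\alpha>0$, and that the components $y_\alpha$ of the
output $y=Cx+D$ vanish after a time $t_*$. It concludes that, for every small
step $h$, their discrete counterparts vanish from some index on.\footnote{The
subscript $\alpha$ is absent from the printed conclusion but present in the
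proof. On a finite grid the conclusion has content only if it covers at least
the last iterate. Our comments concern the arXiv report \cite{AB}; we have not
compared it with the journal article \cite{ABjournal}.} The argument given there
passes from a distance $O(\sqrt h)$ to the surface in one step, although a step
has length $O(h)$. The cause is a factor $-h(C_\alpha B_\alpha)^{-1}$ in the
multiplier, which should be $h^{-1}(C_\alpha B_\alpha)^{-1}$. In fact the
statement itself is false, on bounded and on unbounded horizons.

We therefore prove a corrected statement, Theorem~\ref{thm}. It is set on a
bounded interval, as is the scheme of \cite{AB}. It adds one hypothesis, that
the sliding mode is \emph{strict}, and it removes the hypothesis
$C_\alpha B_\alpha>0$. It also bounds the arrival time by $t_*+O(\sqrt h)$. The
proof has two steps: the iterates are within $O(\sqrt h)$ of the surface, and
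every step that ends off the surface shortens the distance by at least
$\delta h$, with $\delta>0$ fixed. This one inequality gives both arrival and
invariance. The one-step problem is never solved and no matrix is inverted. The
convergence theorem of \cite{BS}, on which \cite{AB} relies, is replaced by a
few lines of computation, and no theory of maximal monotone operators is used.

The ingredients have clear precedents. Huber, Acary and Brogliato
\cite[Section~7]{HAB} prove finite-time stability for sampled linear plants in
which all sliding variables are driven to zero and the decoupling matrix is
positive definite. When $C_\alpha B_\alpha$ is invertible, our squared distance
is $y_\alpha^T(C_\alpha B_\alpha)^{-1}y_\alpha$, the analogue of their quadratic
Lyapunov function. Convexity is a known way to carry Lyapunov functions over to
implicit schemes \cite{BPE,ZMH}. Interiority conditions give finite termination
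of proximal methods \cite{rockafellar,BC}, and identification of the active
manifold near a minimizer \cite{LFP}. The closest overall plan is that of Adly
\cite{adly}, who obtains an $O(\sqrt h)$ error bound and, under a strict interior
condition, convergence of stopping times for an inertial system with dry
friction. Here the state may keep moving, only some outputs need vanish, and
other switching surfaces may be crossed. We know of no earlier valid proof in
this generality.

Section~\ref{sec:ex} shows the mechanism in dimension one and gives the
counterexamples. Section~\ref{sec:class} fixes the setting, and
Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:smc} treats
unbounded horizons, large steps and the zero-order hold (ZOH).

\medskip
\noindent{\bf Notations and definitions:} We set $\sgn(r)=\{r/|r|\}$ for
$r\ne0$ and $\sgn(0)=[-1,1]$, and $\Sgn$ acts componentwise. The graph of $\Sgn$
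is closed. If $s\in\Sgn(y)$ and $s'\in\Sgn(y')$, then $s^Ty=|y|_1$ and
$(s-s')^T(y-y')\ge0$. For $\alpha\subset\{1,\dots,m\}$, the complement is
$\beta$, the rows of $C$ indexed by $\alpha$ form $C_\alpha$, and the
corresponding columns of $B$ form $B_\alpha$. If $\beta$ is empty, the terms
indexed by it are omitted. Finally, $r_+=\max(r,0)$.

\section{Three simple examples}\label{sec:ex}

\begin{example}[The mechanism]
For $\dot x\in-\sgn(x)$ the scheme is $x_{k+1}=x_k-hs_{k+1}$ with
$s_{k+1}\in\sgn(x_{k+1})$. If $x_{k+1}\neq0$, multiplication by $s_{k+1}$ gives
$|x_{k+1}|\le|x_k|-h$. Hence $x_k=0$ whenever $kh\ge|x_0|$. In the general case
we shall multiply by the unit normal that points from the surface to $x_{k+1}$.
\end{example}

The next two systems satisfy all the hypotheses of \cite[Lemma~3]{AB}, with
$m=1$, $P=I$, $D=0$ and $CB=1$. They are discretized by the scheme of that lemma,
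recalled in \eqref{scheme} below.

\begin{example}[Saturated sliding]\label{ex:sat}
Consider
\[
\dot x\in 1+(1-t)_+(1-3t)-\sgn(x),\qquad x(0)=0 .
\]
The solution is $x(t)=t(1-t)_+^2$, with multiplier $s\equiv1$, and it vanishes
for $t\ge1$. Let $h=1/N$. Since $s_{k+1}\le1$, for every $k\ge N$ we have
\[
x_k\ \ge\ h\sum_{j=0}^{N-1}(1-jh)(1-3jh)=\frac{h(1+h)}2>0 .
\]
So for arbitrarily small $h$, no iterate with $kh\geq1$ lies on the surface.
\end{example}

\begin{example}[Unbounded horizon]\label{ex:inf}
Let $x=(y,p,q)^T$ and
\[
\dot y\in p-\sgn(y),\qquad \dot p=q,\qquad \dot q=-p,\qquad x(0)=(0,0,\tfrac12)^T .
\]
The solution has $y\equiv0$, with multiplier $s(t)=\frac12\sin t$, far from
$\pm1$. For every $h>0$ the scheme gives $p_k^2+q_k^2=\frac14(1+h^2)^k\to\infty$.
If $y_k$ vanished for all large $k$, then $p_k=s_{k+1}$ would be bounded, and so
would $q_k=(p_{k+1}-p_k)/h$. Hence $y_k\ne0$ infinitely often.
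\end{example}

\section{A class of differential inclusions}\label{sec:class}

Let $B\in\R^{n\times m}$, $C\in\R^{m\times n}$ and $D\in\R^m$. We consider an
absolutely continuous solution of
\begin{equation}\label{di}
\dot x(t)=f(t,x(t))-Bs(t),\qquad s(t)\in\Sgn(y(t)),\qquad y(t)=Cx(t)+D,
\end{equation}
almost everywhere on $[0,T]$, with $x(0)=x_0$ and $T<\infty$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] There is a matrix $P=P^T>0$ with $PB=C^T$.
\item[(ii)] For each $R>0$ there is $L$ such that
\[
\|f(t,\xi)-f(t',\xi')\|\le L\big(\|\xi-\xi'\|+|t-t'|^{1/2}\big)
\]
whenever $t,t'\in[0,T]$, $\|\xi\|\le R$ and $\xi'\in\R^n$.
\end{itemize}
\end{assumption}

In \cite{AB}, $f$ is globally Lipschitz in the state, and
$\partial_tf(\cdot,\xi)$ is bounded in $L^2(0,T)$ for bounded $\xi$. This implies
(ii) by the Cauchy--Schwarz inequality. Under (ii) the derivative $\dot x$ is
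bounded, so $x$ is Lipschitz.

Norms, distances and orthogonality in $\R^n$ will refer to the inner product
$\ip vw=v^TPw$. Condition (i) then reads
\begin{equation}\label{adj}
\ip v{Bs}=s^TCv\qquad(v\in\R^n,\ s\in\R^m).
\end{equation}
Fix an index set $\alpha$ for which the surface
$\Sigma=\{\xi: C_\alpha\xi+D_\alpha=0\}$ is nonempty. We exclude the trivial case
$\Sigma=\R^n$. A vector is \emph{normal} if it is orthogonal to $\ker C_\alpha$.
In particular, $C_\alpha\nu\neq0$ for every unit normal $\nu$.

\begin{definition}\label{def}
An \emph{equivalent control} for a triple $(t,\xi,\sigma)$, with $\xi\in\R^n$ and
$\sigma\in[-1,1]^\beta$, is a vector $u\in\R^\alpha$ such that
\[
C_\alpha\big(f(t,\xi)-B_\alpha u-B_\beta\sigma\big)=0 .
\]
The solution has a \emph{strict sliding mode} on $[t_*,T]$ if, for every $t$ in
this interval, $y_\alpha(t)=0$ and each triple $(t,x(t),\sigma)$ with
$\sigma\in\Sgn(y_\beta(t))$ has an equivalent control with $|u|_\infty<1$.
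\end{definition}

\begin{remark}
The equivalent control is the classical one \cite{utkin}. Suppose, as in
\cite{AB}, that $C_\alpha B_\alpha>0$, so that $u$ is unique. While the solution
slides on $\Sigma$ and meets no other switching surface, $u$ is continuous in $t$
and equals $s_\alpha(t)$ almost everywhere. Thus $|u|_\infty\le1$ holds
automatically, and strictness only excludes equality. If a single other output
changes sign at an isolated zero, strictness at that time means that both
one-sided limits of $u$ lie in the open cube, because $u$ is affine in $\sigma$.
\end{remark}

\section{Convergence and chattering-free finite-time stabilization}\label{sec:main}

With $t_k=kh$, $y_k=Cx_k+D$ and $g_k=f(t_k,x_k)$, the scheme of \cite{AB} is
\begin{equation}\label{scheme}
x_{k+1}=x_k+h(g_k-Bs_{k+1}),\qquad s_{k+1}\in\Sgn(y_{k+1}).
\end{equation}
By \eqref{adj}, this is the optimality condition for the strongly convex function
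$\xi\mapsto\frac12\|\xi-x_k-hg_k\|^2+h|C\xi+D|_1$. So $x_{k+1}$ exists and is
unique. The multiplier $s_{k+1}$ need not be unique, and any choice will do.

We first prove the order $\frac12$ estimate, known in a more general setting from
\cite{BS}, by the usual energy argument. Put $e_k=x_k-x(t_k)$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, there are $\eta>0$ and $h_0\in(0,1]$ such that
$\|e_k\|\le\eta\sqrt h$ whenever $h<h_0$ and $t_k\le T$.
\end{proposition}

\begin{proof}
Let $h\le1$. We use Assumption~\ref{ass}(ii), the identity \eqref{adj}, the
monotonicity of $\Sgn$ and the Lipschitz continuity of $x$. They give a constant
$c>0$, independent of $h$ and $k$, such that for almost every
$t\in[t_k,t_{k+1}]\subset[0,T]$,
\begin{gather}
\|g_k-f(t,x(t))\|\le c\,(\|e_k\|+\sqrt h),\label{cons}\\
\ip{e_{k+1}}{B(s_{k+1}-s(t))}\ge(s_{k+1}-s(t))^T\big(y(t)-y(t_{k+1})\big)\ge-ch.\notag
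\end{gather}
The increment $e_{k+1}-e_k$ is the integral of $g_k-f(t,x(t))-B(s_{k+1}-s(t))$
over the step. Therefore
\[
\tfrac12\big(\|e_{k+1}\|^2-\|e_k\|^2\big)\le\ip{e_{k+1}}{e_{k+1}-e_k}
\le ch\,(\|e_k\|+\sqrt h)\|e_{k+1}\|+ch^2 .
\]
Set $E_k=\|e_k\|^2+h$. From $2ab\le a^2+b^2$ we get
$E_{k+1}-E_k\le ch(E_k+2E_{k+1})$, hence $E_{k+1}\le(1+6ch)E_k$ when
$ch\le\frac14$. Since $E_0=h$, it follows that $E_k\le h\exp(6cT)$.
\end{proof}

Now write $x_k-\proj_\Sigma(x_k)=d_k\nu_k$. Here $d_k$ is the distance from $x_k$
to $\Sigma$, and $\nu_k$ is a unit normal, arbitrary if $d_k=0$.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass}(i) hold.
\begin{itemize}
\item[(a)] If $d_{k+1}>0$, then $s_{\alpha,k+1}\in\Sgn(C_\alpha\nu_{k+1})$ and
\[
d_{k+1}\le d_k+h\ip{\nu_{k+1}}{g_k-Bs_{k+1}} .
\]
\item[(b)] If $\nu$ is normal, $s_\alpha\in\Sgn(C_\alpha\nu)$, and $u$ is an
equivalent control for $(t,\xi,s_\beta)$, then
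\[
\ip\nu{f(t,\xi)-Bs}\le-(1-|u|_\infty)\,|C_\alpha\nu|_1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The inclusion follows from $y_{\alpha,k+1}=d_{k+1}C_\alpha\nu_{k+1}$. As
$\nu_{k+1}$ is orthogonal to differences of points of $\Sigma$, we have
$\ip{\nu_{k+1}}{x_{k+1}-x_k}=d_{k+1}-d_k\ip{\nu_{k+1}}{\nu_k}\ge d_{k+1}-d_k$.

(b) The vector $f(t,\xi)-B_\alpha u-B_\beta s_\beta$ lies in $\ker C_\alpha$. So
the left side equals $\ip\nu{B_\alpha(u-s_\alpha)}$, which is
$u^TC_\alpha\nu-|C_\alpha\nu|_1$ by \eqref{adj}.
\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let the solution have a strict sliding mode on
$[t_*,T]$, where $0\le t_*<T<\infty$. Then there are $h_c>0$ and $K>0$ such that,
for every $h<h_c$,
\[
y_{\alpha,k}=0\qquad\text{whenever}\quad t_*+K\sqrt h\le t_k\le T .
\]
\end{theorem}

\begin{proof}
We claim that there are $\delta>0$ and $h_c\in(0,h_0]$ such that, for $h<h_c$ and
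every step $[t_k,t_{k+1}]\subset[t_*,T]$,
\begin{equation}\label{claim}
d_{k+1}>0\quad\Longrightarrow\quad\ip{\nu_{k+1}}{g_k-Bs_{k+1}}\le-\delta .
\end{equation}
Otherwise there is a sequence of such steps, with $h\to0$ and $d_{k+1}>0$, along
which the inner product has a nonnegative lower limit. Pass to a subsequence on
which $t_k\to t\in[t_*,T]$, $s_{k+1}\to s$, and $\nu_{k+1}$ tends to a unit normal
$\nu$. By Proposition~\ref{prop} and \eqref{cons}, $y_{k+1}\to y(t)$ and
$g_k\to f(t,x(t))$. Using Lemma~\ref{lem}(a) and the closed graph of $\Sgn$, we
obtain
\[
s_\alpha\in\Sgn(C_\alpha\nu),\qquad s_\beta\in\Sgn(y_\beta(t)),\qquad
\ip\nu{f(t,x(t))-Bs}\ge0 .
\]
But $(t,x(t),s_\beta)$ has an equivalent control with $|u|_\infty<1$, and
$C_\alpha\nu\ne0$. This contradicts Lemma~\ref{lem}(b) and proves the claim.

By \eqref{claim} and Lemma~\ref{lem}(a), all these steps satisfy
\[
d_{k+1}\le(d_k-\delta h)_+ .
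\]
Put $K=1+\eta/\delta$, suppose that $t_*+K\sqrt h\le t_k\le T$, and let $t_j$ be
the first grid point in $[t_*,T]$. Since $x(t_j)\in\Sigma$, we have
$d_j\le\eta\sqrt h$. Also $t_k-t_j\ge K\sqrt h-h\ge\eta\sqrt h/\delta$. Hence
$d_k\le\big(d_j-\delta(t_k-t_j)\big)_+=0$.
\end{proof}

The time $t_*$ need not be the first time of sliding. The theorem thus applies to
every compact subinterval of a sliding phase on which strictness holds. It also
controls the derivative.

\begin{corollary}
In Theorem~\ref{thm}, suppose also that no component of $y_\beta$ vanishes on
$[t_*,T]$. Then for small $h$, every step
$[t_k,t_{k+1}]\subset[t_*+K\sqrt h,T]$, and almost every $t$ in that step,
\[
\Big\|\frac{x_{k+1}-x_k}h-\dot x(t)\Big\|\le c(\eta+1)\sqrt h .
\]
\end{corollary}

\begin{proof}
Call the difference $w$. By the theorem, $w\in\ker C_\alpha$. By
Proposition~\ref{prop}, $s_{\beta,k+1}=s_\beta(t)$ for small $h$. So \eqref{adj}
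gives $\|w\|^2=\ip w{g_k-f(t,x(t))}$, and \eqref{cons} gives the bound.
\end{proof}

\begin{remark}\label{rem:robust}
The proofs of Proposition~\ref{prop} and Theorem~\ref{thm} use the formula for
$g_k$ only through \eqref{cons}. Both results therefore hold for all sequences
satisfying \eqref{scheme} and \eqref{cons} with a fixed constant.

For this robust form of the theorem, strictness is necessary away from the other
switching surfaces. Suppose that the solution slides near $\tau\in(0,T)$, that
$\Sgn(y_\beta(\tau))=\{\sigma\}$, and that strictness fails at $\tau$. The convex
set $\{B_\alpha u:|u|_\infty<1\}$ consists of normal vectors, and it does not
contain the normal component of $w=f(\tau,x(\tau))-B_\beta\sigma$. By separation,
some unit normal $\nu$ satisfies $\ip\nu w\ge|C_\alpha\nu|_1$. On one step
containing $\tau$, add $c'\sqrt h\,\nu$ to $g_k$, with $c'>c(\eta+1)$ fixed. For
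small $h$ we still have $s_{\beta,k+1}=\sigma$, so
\[
\ip\nu{x_{k+1}-x_k}\ge\big(c'-c(\eta+1)\big)h^{3/2}>0 .
\]
Thus $x_k$ and $x_{k+1}$ cannot both lie on $\Sigma$.
\end{remark}

\section{Discrete-time sliding mode control}\label{sec:smc}

\subsection{Unbounded horizons and large steps}

In Example~\ref{ex:inf} the iterates drift to a part of $\Sigma$ where sliding is
impossible. A gain that dominates the drift prevents this. In this subsection $f$
is defined for all $t\ge0$, and $g_k=f(t_k,x_k)$.

\begin{corollary}\label{cor:global}
\leavevmode
\begin{itemize}
\item[(a)] In Theorem~\ref{thm}, suppose also that every triple $(t,\xi,\sigma)$
with $t\ge t_*$, $\xi\in\Sigma$ and $\sigma\in[-1,1]^\beta$ has an equivalent
control with $|u|_\infty\le1$. Then, for small $h$, $y_{\alpha,k}=0$ for all
$t_k\ge t_*+K\sqrt h$.
\item[(b)] Let Assumption~\ref{ass}(i) hold and let $\varepsilon>0$. Suppose that
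every triple with $t\ge0$, $\xi\in\R^n$ and $\sigma\in[-1,1]^\beta$ has an
equivalent control with $|u|_\infty\le1-\varepsilon$. Let $\mu>0$ be the minimum
of $|C_\alpha\nu|_1$ over unit normals. Then, for every $h>0$, $y_{\alpha,k}=0$
for all $t_k\ge d_0/(\varepsilon\mu)$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine the two parts of Lemma~\ref{lem} at $(t,\xi)=(t_k,x_k)$. In case (a) this
shows that $d_k=0$ implies $d_{k+1}=0$ when $t_k\ge t_*$. For small $h$ the
interval $[t_*+K\sqrt h,T]$ contains a grid point, so Theorem~\ref{thm} starts
the induction. In case (b) the lemma gives $d_{k+1}\le(d_k-\varepsilon\mu h)_+$
for all $k$.
\end{proof}

\subsection{Extension to the zero-order hold}

Consider the plant $\dot x=Fx+Gv$ with output $y=Cx$ and $CG$ invertible. The
implicit controller of \cite{AB}, with unit gain, holds the input
\[
v_k=-(CG)^{-1}(CFx_k+s_{k+1}),\qquad s_{k+1}\in\Sgn(Cx_{k+1}),
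\]
on $[t_k,t_{k+1})$. Put $B=G(CG)^{-1}$, $f(\xi)=(I-BC)F\xi$ and
$\Psi=\int_0^h\exp(F\tau)\,d\tau$. The sampled states satisfy
\begin{equation}\label{zoh}
x_{k+1}=x_k+\Psi\big(f(x_k)-Bs_{k+1}\big),\qquad s_{k+1}\in\Sgn(Cx_{k+1}).
\end{equation}
Each step has a solution by Brouwer's theorem, since $s\in\Sgn(y)$ is equivalent
to $s=\proj_{[-1,1]^m}(s+y)$.

\begin{corollary}
Let $CG$ be invertible. For every $x_0$ and every finite $T>|Cx_0|_\infty$ there
are $h_c,K>0$ with the following property. If $h<h_c$, every solution of
\eqref{zoh} starting at $x_0$ satisfies $Cx_k=0$ whenever
$|Cx_0|_\infty+K\sqrt h\le t_k\le T$.
\end{corollary}

\begin{proof}
We have $CB=I$ and $Cf=0$, so Assumption~\ref{ass} holds with
$P=C^TC+(I-BC)^T(I-BC)$. The output of \eqref{di} obeys $\dot y\in-\Sgn(y)$. This
determines a piecewise constant multiplier, and then $x$ solves a linear
equation. The output vanishes from $t_*=|Cx_0|_\infty$ on, and the sliding mode is
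strict because $u=0$. Finally, \eqref{zoh} is \eqref{scheme} with
\[
g_k=f(x_k)+(h^{-1}\Psi-I)\big(f(x_k)-Bs_{k+1}\big)=f(x_k)+O\big(h(1+\|e_k\|)\big).
\]
So \eqref{cons} holds, and Theorem~\ref{thm} applies by Remark~\ref{rem:robust}.
\end{proof}

\section{Conclusions}

The existence of a sliding mode does not by itself force the implicit Euler
iterates onto the sliding surface. Under Assumption~\ref{ass}, a strict sliding
mode does so on bounded intervals, for small steps and in any codimension. The
reason is that the scheme evaluates the sign at the new iterate, which is also
where convexity evaluates the gradient of the distance to the surface. The
attraction of the surface therefore passes from the differential inclusion to the
scheme.

\end{document}
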